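\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\nu}

\title{Consensus Based Mean Field Control\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We prove that Momentum Consensus-Based Optimization (M-CBO), the gradient-free policy search of Lyu and Chen, solves a class of \emph{nonconvex} mean-field control problems \emph{globally}, at a cost polynomial in the dimension $d$. The problems have a quadratic control cost and unknown Lipschitz coefficients. We do not assume convexity, a unique optimizer, or that the policy class contains an optimizer. With a finite swarm, discrete iterations and Monte Carlo cost estimates, the method returns an $\eps$-optimal policy after $C_\eps d^{O(1/\eps)}$ simulations. No algorithm can improve the order of this exponent. The Monte Carlo noise is what makes the search global: inside the Gibbs weights, at a suitable temperature, it removes the spurious local minima of the cost. If exact costs are supplied instead, every algorithm that queries bounded policies needs exponentially many evaluations in $d$.

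\section{Introduction}

Mean-field control asks for one policy that steers a large population of interacting players at the least average cost. Because the cost depends nonlinearly on the law of the state, it can have strict local minima far from the optimum, even when all policies are allowed. Model-free methods with global guarantees discretize the space of laws~\cite{gu,clt} or rely on special structure, as in the linear-quadratic case~\cite{cl}. Policy gradient estimators are available more generally~\cite{mpr}, but they carry only local information.

Consensus-based optimization (CBO)~\cite{pinnau,carrillo,fkr} moves a swarm of agents toward an average formed with Gibbs weights. Lyu and Chen~\cite{lc} applied a momentum version to policy parameters, with Monte Carlo estimates of the cost in the weights. They proposed that this avoids both local optima and the curse of dimensionality, and they tested it on a mean-field problem by training on a small population. Their convergence theorem concerns an infinite swarm, exact cost values and a unique minimizer. Later analyses of additive noise~\cite{bdp,fhkm} reach finite swarms through mean-field approximation, which does not give polynomial dependence on the dimension. Such dependence is known for separable objectives~\cite{brv}. Work on noisy objectives~\cite{bm} treats the noise as an error to be controlled, and~\cite{ihk} analyzes the infinite-swarm limit of CBO on an open-loop path-integral free energy.

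In this work, we prove both parts of Lyu and Chen's proposal for mean-field problems in which the control enters with the noise and has a quadratic cost. Each agent evaluates its policy on one simulation of $n$ players, where $n$ depends on the accuracy $\eps$ and not on $d$. The inverse temperature is set just below $n$. We obtain three results.
\begin{itemize}
\item M-CBO finds an $\eps$-optimal policy with $C_\eps d^{O(1/\eps)}$ simulations. The same policy is $\eps$-optimal for every larger population (Theorem~\ref{thm:main}).
\item With exact costs and gradients of bounded policies, or with simulations of populations of size $\Omega(d)$, every algorithm needs $e^{\Omega(d)}$ queries (Theorem~\ref{thm:exact}).
\item Every algorithm needs $d^{\Omega(1/\eps)}$ simulated paths, even without interaction (Theorem~\ref{thm:exponent}).
\end{itemize}
The mechanism is the following. A population of $n$ players behaves near-optimally by chance with a probability that does not depend on $d$. The Gibbs weights select these simulations, and the swarm moves toward policies that make them more likely.

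The function that the swarm ascends is an $n$-player version of the smoothed cost of Thalmeier, Kappen, Totaro and G\'omez~\cite{aspic}, who introduced it to accelerate path-integral control~\cite{kappen}. Our main new step concerns its landscape over \emph{distributed} policies, which cannot represent the optimal $n$-player control. The optimal $n$-player law may be a mixture of several phases; see~\cite{eldan,jkr} for such decompositions and for their algorithmic use when the model is known. We show that a second-order condition forces the selection of a single phase. We also use low-degree approximation through Gaussian noise stability~\cite{kos}, a duality argument of Aubin--Nitsche type, the Gaussian structure of CBO with additive noise~\cite{bdp,fhkm}, the reading of CBO as a gradient method~\cite{riedl}, and the escape from saddle points by noise~\cite{ge}. Hermite features of past increments are used for convex problems in~\cite{klls}.

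\section{Problem Formulation}

The horizon is $[0,1]$. Player $i\in\{1,\dots,n\}$ has an input $Y^i$ and a state $X^i$ in $\R^d$, given by
\[
Y^i_t=\int_0^t\alpha^i_s\dd s+W^i_t,\qquad
\mathrm dX^i_t=b(t,X^i_t,\mu^n_t)\dd t+\Sigma\dd Y^i_t,\qquad X^i_0=x_0 .
\]
Here the $W^i$ are independent Brownian motions, $\mu^n_t=\frac1n\sum_i\delta_{X^i_t}$, and the matrix $\Sigma$ may be singular. The cost is
\[
J_n[\alpha]=\frac1n\sum_{i=1}^n\E\Big[\int_0^1\Big(\tfrac12|\alpha^i_t|^2+f(t,X^i_t,\mu^n_t)\Big)\dd t+g(X^i_1,\mu^n_1)\Big].
\]
Let $V_n$ be its infimum over all square-integrable controls that are progressively measurable for $(W^1,\dots,W^n)$. The mean-field cost $J$ and its infimum $V$ are defined in the same way, with one player and with $\mu_t=\mathrm{Law}(X_t)$ in place of $\mu^n_t$. A \emph{policy} is an adapted function of a player's own input. For a policy $\alpha$, we write $J_n[\alpha]$ for the cost when all players use it.

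Let $\mathcal C$ be the space of continuous paths starting at $0$, with the supremum norm and the Wiener measure $\W$. We write $\pi(h)=\int h\dd\pi$. For a law $\pi$ on $\mathcal C$, consider the pathwise equation~\cite{cdfm}
\[
x^\pi_t(y)=x_0+\int_0^tb(s,x^\pi_s(y),\mu^\pi_s)\dd s+\Sigma y_t,\qquad \mu^\pi_t=\pi\circ(x^\pi_t)^{-1},
\]
and put
\[
c^\pi(y)=\int_0^1f(t,x_t^\pi(y),\mu_t^\pi)\dd t+g(x_1^\pi(y),\mu_1^\pi),\qquad F(\pi)=\pi(c^\pi).
\]
The average state cost of $n$ players is then $F(\pi^n)$, where $\pi^n=\frac1n\sum_i\delta_{Y^i}$. The mean-field state cost is $F(\mathrm{Law}(Y))$. In a \emph{rollout}, the algorithm generates $n$ inputs and the simulator returns $F(\pi^n)$. The algorithm has no other access to $b,\Sigma,f,g$.

\section{Gradient-free Policy Update}

\subsection{Policy Class}

Fix an integer $k\ge2$ and set
\[
H=k^4,\qquad R=k^3,\qquad t_j=j/H,\qquad \xi_j=\sqrt H\,(y_{t_j}-y_{t_{j-1}}).
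\]
Let $\mathcal P$ be the space of processes that are equal, on each interval $(t_j,t_{j+1}]$, to an $\R^d$-valued polynomial of degree at most $k$ in $\xi_1,\dots,\xi_j$. Its dimension satisfies $d\le D\le dH(dH+1)^k$. Normalized Hermite products give a linear isometry $\theta\mapsto z^\theta$ from $\R^D$ onto $\mathcal P\subset L^2(\mathrm dt\otimes\W)$.

Fix a smooth function $\varrho$ with $0\le\varrho'\le1$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. The policy used in training is
\[
\alpha^\theta=\chi(z^\theta),\qquad \chi(z)=R\,\varrho(|z|/R)\,z/|z| .
\]
We have $|\chi|\le2R$, the Jacobian is symmetric with $0\preceq D\chi\preceq I$, and $|D\chi(z)z|\le2R$. The $j$-th derivative of $\chi$ has norm at most $C_jR^{1-j}$ in every dimension. The policy returned at the end, $\hat\alpha^\theta$, is the projection of $z^\theta$ onto the centered ball of radius $R_0$, which is fixed in Section~\ref{sec:conv}.

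\subsection{Momentum Consensus-Based Optimization with Monte Carlo Weights}

One rollout of $\alpha^\theta$ gives the estimate
\begin{equation}\label{eq:est}
\hat{\mathcal J}(\theta)=F(\pi^n)+\frac1n\sum_{i=1}^n\Big(\frac12\int_0^1|\alpha^\theta_t(Y^i)|^2\dd t+\int_0^1\alpha^\theta_t(Y^i)\cdot\mathrm dW^i_t\Big).
\end{equation}
The stochastic integral is a control variate of mean zero, so $\E\hat{\mathcal J}(\theta)=J_n[\alpha^\theta]$. Algorithm~\ref{alg} is the Euler--Maruyama scheme for the M-CBO dynamics of~\cite{lc}, with one batch, constant noise and the estimate~\eqref{eq:est}.

\begin{algorithm}[ht]
\caption{M-CBO with one rollout per agent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} agents $N$, players $n$, iterations $s_*$, positive $\lambda,\gamma_1,\gamma_2,m,\beta,\sigma$
\STATE Draw independent $\Theta^a_0\sim\mathcal N(0,\sigma^2I_D)$ and set $\Omega_0^a=0$ for $a=1,\dots,N$
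\FOR{$s=0$ \textbf{to} $s_*-1$}
\STATE Compute $w^a=\exp(-\beta\hat{\mathcal J}(\Theta^a_s))$ from independent rollouts
\STATE Set $p^a=w^a/\sum_bw^b$ and $M_s=\sum_ap^a\Theta^a_s$
\STATE With fresh independent $Z^a,\tilde Z^a\sim\mathcal N(0,I_D)$, set
\[
\begin{aligned}
\Theta^a_{s+1}&=\Theta^a_s+\lambda\Omega^a_s-\lambda\gamma_1(\Theta^a_s-M_s)+\sigma\sqrt\lambda\,Z^a,\\
\Omega^a_{s+1}&=\Omega^a_s-\lambda m(\Theta^a_s-M_s)-\lambda\gamma_2\Omega^a_s+\sigma\sqrt{\lambda m}\,\tilde Z^a
\end{aligned}
\]
\ENDFOR
\STATE \textbf{Output:} $\hat\alpha^{\vartheta_s}$ for $s$ uniform in $\{0,\dots,s_*-1\}$, where $\vartheta_s=\frac1N\sum_a(\Theta^a_s+\Omega^a_s/\gamma_2)$
\end{algorithmic}
\end{algorithm}

Under $\alpha^\theta$, an input has the law $e^{\ell_\theta}\W$, where
\[
\ell_\theta(y)=\int_0^1\alpha^\theta_t\cdot\mathrm dy_t-\frac12\int_0^1|\alpha^\theta_t|^2\dd t .
\]
Since $\hat{\mathcal J}(\theta)=F(\pi^n)+\pi^n(\ell_\theta)$, the logarithm of the mean weight is
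\begin{equation}\label{eq:Phi}
\Phi(\theta):=\log\E e^{-\beta\hat{\mathcal J}(\theta)}
=\log\int e^{-\beta F(\pi^n)+(n-\beta)\pi^n(\ell_\theta)}\dd\W^{\otimes n}.
\end{equation}
As $\beta\to0$, the function $-\Phi/\beta$ tends to the cost $J_n[\alpha^\theta]$. At $\beta=n$ it is constant. We work just below $\beta=n$.

\section{Convergence Analysis}\label{sec:conv}

\begin{assumption}\label{ass}
There are $1$-Lipschitz functions $\psi_j:\R^d\to[-1,1]$ and weights $\omega_j\ge0$ with $\sum_{j\ge1}\omega_j=1$, which define
\[
\mathsf d(\mu,\mu')=\Big(\sum_j\omega_j\,|\mu(\psi_j)-\mu'(\psi_j)|^2\Big)^{1/2},
\]
and there is $L\ge1$, such that the following hold.
\begin{enumerate}
\item The functions $b,f,g$ are continuous in $t$ and $L$-Lipschitz in $(x,\mu)$ for $|x-x'|+\mathsf d(\mu,\mu')$.
\item $|f|\le L$, $|g|\le L$ and $\|\Sigma\|_{\mathrm{op}}\le L$.
\end{enumerate}
\end{assumption}

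The interaction may thus be any Lipschitz function of infinitely many unknown observables. The algorithm needs to know only $L$. We fix
\[
K=8L^3e^{3L},\qquad K_1=Ke^{4K},\qquad R_0=K_1+1,
\]
and any $\lambda,\gamma_1,\gamma_2,m>0$ with $\lambda<\min\{1/\gamma_1,1/\gamma_2,\gamma_1/m\}$. Throughout, $C$ and $k_0$ denote constants that depend only on $L,\lambda,\gamma_1,\gamma_2,m$, and $c$ denotes absolute constants. They may change from line to line, and none depends on $d$. We take
\begin{equation}\label{eq:par}
k\ge k_0,\qquad n\ge k^{15},\qquad \beta=n-k^2 .
\end{equation}

We first show that an approximate local maximum of $\Phi$, if its value is not far below $\Phi(0)$, gives a nearly optimal policy.

\begin{theorem}\label{thm:land}
Let Assumption~\ref{ass} and~\eqref{eq:par} hold. If
\begin{equation}\label{eq:sosp}
\Phi(\theta)\ge\Phi(0)-k^2,\qquad|\nabla\Phi(\theta)|\le e^{-k^2},\qquad\nabla^2\Phi(\theta)\preceq I,
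\end{equation}
then $J[\hat\alpha^\theta]\le V_n+C/k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:land}.\end{proof}

Next we show that a finite swarm finds such a point. The proof does not pass through an infinite-swarm limit, because it is the fluctuation of the finite swarm that carries it away from saddle points.

\begin{theorem}\label{thm:swarm}
Let Assumption~\ref{ass} and~\eqref{eq:par} hold. There is an absolute constant $c_0$ such that, if
\begin{equation}\label{eq:swarmpar}
N\ge(De^{nR^2})^{c_0},\qquad\sigma=N^{-5},\qquad s_*=\lceil N^{3/4}\sigma^{-2}\rceil,
\end{equation}
then the parameter $\vartheta_s$ selected by Algorithm~\ref{alg} satisfies~\eqref{eq:sosp} with probability at least $1-3e^{-k^2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:swarm}.\end{proof}

Together they give the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, \eqref{eq:par} and~\eqref{eq:swarmpar}, the output $\hat\alpha$ of Algorithm~\ref{alg} satisfies
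\[
\E J[\hat\alpha]\le V+\frac Ck,\qquad
\E J_{n'}[\hat\alpha]\le V_{n'}+\frac Ck\quad\text{for every }n'\ge k^{15}.
\]
In particular, for every $\eps\in(0,1)$ and every $d$, M-CBO reaches accuracy $\eps$ with at most
\[
\exp(C\eps^{-21})\,d^{\,C/\eps}
\]
rollouts of at most $C\eps^{-15}$ players each. The number of arithmetic operations obeys a bound of the same form.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The benchmarks $V$ and $V_{n'}$ are infima over all controls. For $V_{n'}$, this includes controls with which each player observes all the others.

\section{Lower Bounds}

We examine two families of problems. In both, $b=0$, $f=0$, $\Sigma=I$ and $x_0=0$.

\subsection*{Hidden Direction Problem}

For a unit vector $\mathbf e\in\R^d$, let
\begin{equation}\label{eq:hidden}
\psi(x)=\sin(\mathbf e\cdot x),\qquad g(x,\mu)=-30\big(\mu(\psi)-\tfrac12\big)_+ .
\end{equation}
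Assumption~\ref{ass} holds with $L=30$. The zero control is a strict local minimizer in $L^2$, with cost $0$. The constant control $\frac\pi2\mathbf e$ has cost $\pi^2/8-30(e^{-1/2}-\frac12)<-1$.

We allow two kinds of adaptive queries, both for controls with $|\alpha_t|\le\bar R$ for each player, where $\bar R\ge6$. An \emph{exact query} reveals $J$ on an $L^2$ ball of radius $1/4$ around the control, and hence all its derivatives. A \emph{population query} reveals the paths and costs of at least $n$ players under a joint control.

\begin{theorem}\label{thm:exact}
For every randomized algorithm that makes at most $T$ such queries, there is an $\mathbf e$ for which its output satisfies $J\le V+1$ with probability at most
\[
(T+1)\big(e^{-n/32}+2e^{-d/(64\bar R^2)}\big).
\]
The first term is absent if all queries are exact.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

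Fix a large $k$. On~\eqref{eq:hidden}, Algorithm~\ref{alg} succeeds with polynomially many noisy evaluations. With exact costs in the weights, it needs exponentially many, whatever $N$, $\beta$ and $\sigma$ are. So does exact policy gradient on the same policy class, with any restart rule.

\subsection*{Terminal Cost Problem}

Now let $g$ depend on $x$ only. A rollout of $n$ players is then determined by $n$ values of $g$.

\begin{theorem}\label{thm:exponent}
Let $k\ge3$ and let $d$ be large enough in terms of $k$. Suppose that a randomized algorithm evaluates $g$ at no more than $T$ points and then returns a control. If $\E J\le V+1/(7k)$ for every $5$-Lipschitz $g:\R^d\to[-1,1]$, then $T>d^{k-2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Hence, for fixed $L\ge5$, the optimal exponent of $d$ is of order $1/\eps$, and M-CBO attains this order.

\section{Conclusion}

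We have shown that M-CBO with Monte Carlo weights is a global method for nonconvex mean-field control, and that its cost grows polynomially in the dimension with an exponent of optimal order. Exact evaluation of the cost destroys this property. The factor $\exp(C\eps^{-21})$ is very large and has not been optimized, so the theorem does not prescribe practical parameters. The proof uses a quadratic control cost, noise that enters with the control, bounded state costs and a deterministic initial state. Its policies are saturated polynomials of a player's past input. Deep state-feedback networks and the adaptive method Adam-CBO of~\cite{lc} are not covered.

\appendix

\section{Stability of the Cost}

Let $\BL$ be the set of $1$-Lipschitz functions $\mathcal C\to[-1,1]$. The equation for $x^\pi$ is solved by freezing the measure argument, solving the ordinary differential equation and iterating. The iteration converges uniformly in $y$, since $\mathsf d\le2$ and the $\mathsf d$-distance between two images of $\pi$ is at most the uniform distance between the maps. Clearly $|F|\le2L$.

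\begin{lemma}\label{lem:F}
For every fixed law $\nu$ and every random law $\pi$ on $\mathcal C$,
\[
\E|F(\pi)-F(\nu)|\le K\eps_0,\qquad\eps_0:=\sup_{h\in\BL}\big(\E|\pi(h)-\nu(h)|^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By Gronwall's inequality, $y\mapsto x^\nu_t(y)$ is $Le^L$-Lipschitz. Hence
\[
r(t)=\Big(\sum_j\omega_j|(\pi-\nu)(\psi_j\circ x^\nu_t)|^2\Big)^{1/2}
\]
satisfies $\E r(t)\le Le^L\eps_0$, and $\E|(\pi-\nu)(c^\nu)|\le2L^2e^L\eps_0$. Let $a(t)=\sup_y|x^\pi_t(y)-x^\nu_t(y)|$, which is finite because $\mathsf d\le2$. Then $\mathsf d(\mu^\pi_t,\mu^\nu_t)\le a(t)+r(t)$, so $a(t)\le L\int_0^t(2a+r)$ and $a(t)\le Le^{2L}\int_0^1r$. Now take expectations in
\[
|F(\pi)-F(\nu)|\le L\int_0^1(2a+r)\dd t+L\big(2a(1)+r(1)\big)+|(\pi-\nu)(c^\nu)|.\qedhere
\]
\end{proof}

The lemma has two consequences. First, replacing one input $y$ by $y'$ changes $nF(\pi^n)$ by at most $K\min\{2,\|y-y'\|_\infty\}$. Second, if the players use independent copies of one control, then
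\begin{equation}\label{eq:chaos}
|J_n-J|\le K/\sqrt n,\qquad\text{and so}\qquad V_n\le V+K/\sqrt n .
\end{equation}
We also use the formula of Bou\'e and Dupuis~\cite{bd}. For a Brownian motion $W$ and a bounded measurable $\Psi$, it states that
\[
-\log\E e^{-\Psi(W)}=\inf_\alpha\E\Big[\Psi\Big(W+\int_0^\cdot\alpha\dd t\Big)+\frac12\int_0^1|\alpha|^2\dd t\Big].
\]
It gives
\begin{equation}\label{eq:BD}
nV_n=-\log\W^{\otimes n}\big(e^{-nF(\pi^n)}\big).
\end{equation}

\section{Dimension-free Approximation of Controls}

We write $\|\cdot\|$ for the norm of $L^2(\mathrm dt\otimes\W)$ and $\|\cdot\|_p$ for the norm of $L^p(\W)$, and we set $\eta=k^{-1/2}$. We use the following standard facts~\cite{bogachev,nualart}.
\begin{itemize}
\item A function that is $l$-Lipschitz along the Cameron--Martin space of a Gaussian measure has variance at most $l^2$.
\item Every $h\in\BL$ has a Malliavin derivative $\mathrm D_th$. One has $h=\W(h)+\int\phi^h\cdot\mathrm dy$ with $\phi^h_t=\E[\mathrm D_th\mid\mathcal F_t]$, and the Wiener chaos components satisfy $\sum_ll\|h^{(l)}\|_2^2=\|\mathrm Dh\|^2$.
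\item A Gaussian polynomial $P$ of degree at most $k$ satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$. By Minkowski's inequality this also holds for vector-valued $P$.
\end{itemize}

Let $\Pi$ be the conditional expectation on $[0,1]\times\mathcal C$ with respect to the sets $(t_j,t_{j+1}]\times A$, $A\in\sigma(\xi_1,\dots,\xi_j)$. Let $y'$ be a Brownian motion jointly Gaussian with $y$, with correlation $1-1/k$. For a process $a$, define
\[
[a]=\|a-\Pi a\|+\|a(y)-a(y')\| .
\]
We call an adapted process \emph{regular} if $|a|\le C$ and $[a]\le C\eta$.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item An $\R^d$-valued regular process lies within distance $C\eta$ of $\mathcal P$.
\item Regularity is preserved by sums, by multiplication by a scalar regular process, and by division by a scalar regular process that is at least $1/C$.
\item For $h\in\BL$, the processes $\phi^h$ and $h_t=\E[h\mid\mathcal F_t]$ are regular, and $|\phi^h|\le1$.
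\end{enumerate}
\end{lemma}
\begin{proof}
(1) Mehler's formula gives
\begin{equation}\label{eq:mehler}
\|a(y)-a(y')\|^2=\sum_l2\big(1-(1-1/k)^l\big)\|a^{(l)}\|^2 .
\end{equation}
The coefficients are at least $1$ for $l>k$. Truncation of the chaos expansion at order $k$ is a contraction, and it maps $\Pi a$ into $\mathcal P$. Hence $\mathrm{dist}(a,\mathcal P)\le[a]$.

(2) Let $\Gamma$ be $C$-Lipschitz on a closed convex set that contains the values of $a$. The process $\Gamma(\Pi a)$ is fixed by $\Pi$, so $[\Gamma(a)]\le C[a]$. Each of the listed operations is such a map, applied to a pair of processes.

(3) For a Cameron--Martin path $v$ we have $|\int\mathrm Dh\cdot\dot v|\le\|v\|_\infty\le\int|\dot v|$. Thus $|\mathrm Dh|\le1$, $|\phi^h|\le1$ and $\sum_ll\|h^{(l)}\|_2^2\le1$. The coefficients in~\eqref{eq:mehler} are at most $2l/k$. The component of order $l-1$ of $\phi^h$ and the component of order $l$ of $h_t$ have norm at most $\|h^{(l)}\|_2$. So~\eqref{eq:mehler} is at most $2/k$ for both processes.

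To bound the first term of $[\,\cdot\,]$, we modify $h$ three times, each time with an $L^2$ error of at most $\eta$.

First, condition $h$ on the values of $y$ on the coarse grid $\{j/k\}$. A Cameron--Martin path that vanishes on this grid has $\|v\|_\infty\le\eta\|\dot v\|_{L^2}$, so the conditional variance is at most $\eta^2$.

Second, truncate the chaos expansion at order $k$. The squared error is at most $\sum_{l>k}\|h^{(l)}\|_2^2\le1/k$. What remains is a sum of iterated integrals of order $l\le k$, with kernels that are constant on products of coarse cells.

Third, set each kernel to zero where two of its time arguments lie in the same fine cell $(t_j,t_{j+1}]$. A coarse cell contains $k^3$ fine cells. So at most a fraction $\binom k2k^{-3}\le1/k$ of each product of coarse cells is removed, and the squared error is at most $\mathrm{Var}(h)/k\le1/k$.

The result is multilinear in $\xi_1,\dots,\xi_H$, so it equals $\W(h)+\int z\cdot\mathrm dy$ for some $z\in\mathcal P$. It\^o's isometry gives $\|\phi^h-\Pi\phi^h\|\le\|\phi^h-z\|\le3\eta$. For $t\in(t_j,t_{j+1}]$, it also gives
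\[
\Big\|h_t-\W(h)-\int_0^{t_j}z\cdot\mathrm dy\Big\|_2\le3\eta+H^{-1/2}.
\]
The approximating process here is fixed by $\Pi$, which completes the proof.
\end{proof}

We call a density $G$ \emph{admissible} if $\W(G)=1$ and
\[
|\log G(y)-\log G(y')|\le K\min\{2,\|y-y'\|_\infty\}\quad\text{for all }y,y'.
\]
Such a density satisfies $e^{-2K}\le G\le e^{2K}$ and is $Ke^{2K}$-Lipschitz. For $\nu=G\W$, we write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\mathrm dt\otimes\nu)$. This norm is equivalent to $\|\cdot\|$ with constant $e^K$.

\begin{lemma}\label{lem:nu}
Let $G$ be admissible and $\nu=G\W$. There is a regular process $u$ with $|u|\le K_1$ such that $G=\exp(\int u\cdot\mathrm dy-\frac12\int|u|^2)$ and $B=y-\int_0^\cdot u\dd t$ is a $\nu$-Brownian motion. For $h\in\BL$,
\[
h^\nu_t:=\nu(h\mid\mathcal F_t)=\nu(h)+\int_0^t\phi^{h,\nu}\cdot\mathrm dB,
\]
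where $h^\nu$ and $\phi^{h,\nu}$ are regular.
\end{lemma}
\begin{proof}
Girsanov's theorem and It\^o's formula give
\[
u_t=\frac{\phi^G_t}{G_t},\qquad h^\nu_t=\frac{(hG)_t}{G_t},\qquad\phi^{h,\nu}_t=\frac{\phi^{hG}_t-h^\nu_t\phi^G_t}{G_t}.
\]
Since $G/C$ and $hG/C$ belong to $\BL$, Lemma~\ref{lem:reg} applies. Finally, $|\phi^G|\le Ke^{2K}$ and $G_t\ge e^{-2K}$.
\end{proof}

\section{Global Optimality of Second-order Stationary Points}\label{app:land}

Put $\tau=n-\beta=k^2$ and $\delta=\tau/n\le k^{-13}$. Fix $\theta$, and abbreviate $z=z^\theta$, $\alpha=\alpha^\theta$, $\ell=\ell_\theta$ and $D\chi=D\chi(z)$. We write $\partial_\zeta$ for the derivative with respect to the parameter in the direction $\zeta\in\R^D$. Then
\begin{equation}\label{eq:score}
\begin{aligned}
\partial_\zeta\ell&=\int D\chi\,z^\zeta\cdot(\mathrm dy-\alpha\dd t),\\
\partial^2_\zeta\ell&=\int D^2\chi[z^\zeta,z^\zeta]\cdot(\mathrm dy-\alpha\dd t)-\int|D\chi\,z^\zeta|^2\dd t .
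\end{aligned}
\end{equation}
By It\^o's isometry,
\begin{equation}\label{eq:L2}
\|\ell\|_2\le4R^2,\qquad\|\partial_\zeta\ell\|_2\le3R\|D\chi\,z^\zeta\|\le3R|\zeta| .
\end{equation}
In the direction $\zeta=\theta$, the middle expression is at most $6R^2$, because $|D\chi(z)z|\le2R$.

\begin{lemma}\label{lem:tilt}
Let $G$ be admissible, let $\nu=G\W$, and let $q$ be the probability measure proportional to $e^{\delta\ell}\nu$. Then, for $A\in L^2(\W)$ and $\zeta\in\R^D$,
\[
|q(A)-\nu(A)|\le\frac{C\|A\|_2}{kR^2},\qquad q(|\partial^2_\zeta\ell|)\le C|\zeta|^2,\qquad q\big((\partial_\zeta\ell)^2\big)\le CR^2|\zeta|^2 .
\]
\end{lemma}
\begin{proof}
Since $|\alpha|\le2R$, the exponential martingale of $r\alpha$ gives
\begin{equation}\label{eq:expmom}
\W(e^{r\ell})\le\exp\big(2R^2|r^2-r|\big),\qquad r\in\R .
\end{equation}
Thus $\W(e^{|\ell|/R^2})\le2e^4$, and
\[
\|e^{\delta\ell}-1\|_2\le\delta\|\ell e^{\delta|\ell|}\|_2\le C\delta R^2\le C/(kR^2).
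\]
This proves the first bound, and also $\nu(e^{\delta\ell})\ge1/2$.

By considering $\delta\ell\le1$ and $\delta\ell>1$ separately, we get $e^{\delta\ell}\le e+e^{1-1/(2\delta)}e^{\ell/2}$. Since $\|e^{\ell/2}\|_2=1$,
\begin{equation}\label{eq:split}
q(|A|)\le C\|A\|_1+Ce^{-1/(2\delta)}\|A\|_2 .
\end{equation}
Let $z_j^\zeta$ be the value of $z^\zeta$ on $(t_j,t_{j+1}]$. We apply the triangle inequality over these intervals in~\eqref{eq:score}, using that $\xi_{j+1}$ is independent of the past. For $p=1,2$, this gives
\[
\|\partial^2_\zeta\ell\|_p\le C\sum_j\Big(\frac1{R\sqrt H}+\frac1H\Big)\|z^\zeta_j\|_{2p}^2,\qquad
\|\partial_\zeta\ell\|_4\le C\sum_j\Big(\frac1{\sqrt H}+\frac RH\Big)\|z^\zeta_j\|_4 .
\]
We have $R\ge\sqrt H$, $\frac1H\sum_j\|z_j^\zeta\|_2^2=|\zeta|^2$ and $\|z_j^\zeta\|_4\le3^{k/2}\|z_j^\zeta\|_2$. Hence
\[
\|\partial^2_\zeta\ell\|_1\le C|\zeta|^2,\qquad\|\partial^2_\zeta\ell\|_2\le C3^k|\zeta|^2,\qquad\|\partial_\zeta\ell\|_4^2\le CR^23^k|\zeta|^2.
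\]
Insert these and~\eqref{eq:L2} into~\eqref{eq:split}, and use $3^ke^{-1/(2\delta)}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Write $\mathsf F=F(\pi^n)$, and consider the exchangeable probability measure
\[
Q=\exp\Big(-\beta\mathsf F+\delta\sum_i\ell(y^i)-\Phi(\theta)\Big)\W^{\otimes n}.
\]
By the first consequence of Lemma~\ref{lem:F}, the conditional law $q'$ of $y^1$ given the other inputs is proportional to $e^{\delta\ell}G'\W$, with an admissible $G'$ that depends on those inputs. Bounds on ratios are preserved by mixing. So the marginal law $q$ of $y^1$ is proportional to $e^{\delta\ell}G\W$ with an admissible $G$. Let $\nu=G\W$, and let $u$ and $B$ be as in Lemma~\ref{lem:nu}. Differentiating~\eqref{eq:Phi} gives
\begin{equation}\label{eq:dPhi}
\partial_\zeta\Phi=\tau q(\partial_\zeta\ell),\qquad
\partial_\zeta^2\Phi+(\partial_\zeta\Phi)^2=\tau q(\partial^2_\zeta\ell)+\tau^2Q\big(\pi^n(\partial_\zeta\ell)^2\big).
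\end{equation}

\medskip\noindent\textbf{Step 1 (The weighted rollouts are nearly optimal).}
By the definition of $Q$ and the Gibbs variational principle,
\begin{equation}\label{eq:gibbs}
\tau q(\ell)-\Phi(\theta)=\beta Q(\mathsf F)+\KL(Q\,|\,\W^{\otimes n})\ge-\Phi(0).
\end{equation}
The first condition in~\eqref{eq:sosp} therefore gives $q(\ell)\ge-1$. Lemma~\ref{lem:tilt} and~\eqref{eq:L2} give $|q(\ell)-\nu(\ell)|\le C/k$, and
\[
\nu(\ell)=\ip\alpha u-\tfrac12\|\alpha\|_\nu^2\le K_1^2-\tfrac14\|\alpha\|_\nu^2 .
\]
It follows that $q(\ell)\le C$ and $\|\alpha\|\le C$. On the saturated set $S=\{(t,y):|z_t(y)|>R\}$ we have $|\alpha|\ge R$, so
\begin{equation}\label{eq:S}
(\mathrm dt\otimes\W)(S)\le C/R^2 .
\end{equation}

The left side of~\eqref{eq:gibbs} is at most $C\tau-\Phi(0)$. By~\eqref{eq:BD} and $|\mathsf F|\le2L$, we have $-\Phi(0)\le nV_n+2L\tau$. Moreover, $\KL(Q\,|\,\nu^{\otimes n})\ge0$ and Lemma~\ref{lem:tilt} give
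\[
\KL(Q\,|\,\W^{\otimes n})\ge nq(\log G)\ge n\big(\nu(\log G)-C/k\big).
\]
Dividing by $n$, we obtain
\begin{equation}\label{eq:opt}
Q(\mathsf F)+\nu(\log G)\le V_n+C/k .
\end{equation}

\medskip\noindent\textbf{Step 2 (The first-order condition identifies the drift).}
We first bound $|\theta|$. The Carbery--Wright inequality~\cite{cw} states that a real Gaussian polynomial $P\ne0$ of degree at most $r$ satisfies $\mathbb P(|P|\le a\|P\|_2)\le c\,r\,a^{1/r}$ for all $a>0$. For $k\ge k_0$, the bound in~\eqref{eq:S} is at most $1/(2H)$. So $\W(|z_j|^2\le R^2)\ge1/2$ on every interval $(t_j,t_{j+1}]$. Taking $P=|z_j|^2$ gives $\|z_j\|_2^2\le\|P\|_2\le R^2(ck)^{2k}$. Hence $|\theta|\le R(ck)^k\le e^{k^2}$.

Define the residual
\[
v=D\chi\,(\alpha-u).
\]
By~\eqref{eq:score}, $\nu(\partial_\zeta\ell)=-\ip{z^\zeta}v$. We combine the second condition in~\eqref{eq:sosp} with~\eqref{eq:dPhi}, \eqref{eq:L2} and Lemma~\ref{lem:tilt}, first for a general $\zeta$ and then for $\zeta=\theta$. This gives
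\[
|\ip{z^\zeta}v|\le C|\zeta|/k,\qquad|\ip zv|\le C/k .
\]
By Lemma~\ref{lem:reg}(1), every $\R^d$-valued regular process $a$ then satisfies
\begin{equation}\label{eq:pre}
|\ip av|\le C/k+C\eta\|v\|_\nu .
\end{equation}

We claim that
\begin{equation}\label{eq:mono}
v\cdot(z-u)\ge|v|^2-CR\,\mathbf 1_S .
\end{equation}
Off $S$ we have $v=z-u$, and equality holds. On $S$, write $\varrho'=\varrho'(|z|/R)$. Then $v=\varrho'\alpha-D\chi\,u$, so $|v|^2\le\varrho'|\alpha|^2+CR$ and $|v\cdot u|\le CR$. Also,
\[
v\cdot z=\varrho'(\alpha-u)\cdot z\ge\varrho'|\alpha|^2-2RK_1,
\]
because $\alpha\cdot z\ge|\alpha|^2$ and $\varrho'|z|\le2R$. This proves~\eqref{eq:mono}.

Integrate~\eqref{eq:mono}, and use~\eqref{eq:S} and~\eqref{eq:pre} with $a=u$. The result is $\|v\|_\nu^2\le C/k+C\eta\|v\|_\nu$. Therefore
\begin{equation}\label{eq:galerkin}
\|v\|_\nu\le C\eta,\qquad|\ip av|\le C/k\quad\text{for every regular }a .
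\end{equation}

\medskip\noindent\textbf{Step 3 (The second-order condition selects one phase).}
We show that $\pi^n$ concentrates at $\nu$ under $Q$. Fix $h\in\BL$ and let $\phi=\phi^{h,\nu}$. Let $z^\zeta$ be the projection of $\phi$ onto $\mathcal P$ that is orthogonal for $\ip\cdot\cdot$. Then $|\zeta|\le C$ and $\|\phi-z^\zeta\|_\nu\le C\eta$. By~\eqref{eq:sosp}, \eqref{eq:dPhi} and Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:scoreconc}
Q\big(\pi^n(\partial_\zeta\ell)^2\big)\le C/\tau=C/k^2 .
\end{equation}

It remains to control the remainder
\[
r=h-\nu(h)-\partial_\zeta\ell=\int(\phi-D\chi\,z^\zeta)\cdot\mathrm dB+\int z^\zeta\cdot v\dd t .
\]
It satisfies $\|r\|_2\le CR$ and $q(r^2)\le CR^2$. Take another $\tilde h\in\BL$, and let $\tilde\phi=\phi^{\tilde h,\nu}$. It\^o's isometry and conditioning on $\mathcal F_t$ give
\[
\nu(r\tilde h)=\ip{\phi-z^\zeta}{\tilde\phi}+\ip{z^\zeta}{(I-D\chi)\tilde\phi}+\ip{\tilde h^\nu(z^\zeta-\phi)}v+\ip{\tilde h^\nu\phi}v .
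\]
Each of the four terms is at most $C/k$ in absolute value. In the first, orthogonality lets us subtract from $\tilde\phi$ its projection onto $\mathcal P$, after which both factors have norm at most $C\eta$. In the second, $I-D\chi$ vanishes off $S$, so~\eqref{eq:S} gives the bound $C/R$. The last two are bounded by~\eqref{eq:galerkin}, since $\tilde h^\nu\phi$ is regular.

The function $G'/(CG)$ belongs to $\BL$. So Lemma~\ref{lem:tilt}, applied with $G'$, gives
\[
|q'(r)|\le|\nu(rG'/G)|+C/k\le C/k
\]
for all values of the other inputs. Let $\rho^2=Q(\pi^n(r)^2)$. By exchangeability,
\[
\rho^2=Q\big(r(y^1)\pi^n(r)\big)
=\frac{q(r^2)}n+Q\Big(q'(r)\Big(\pi^n(r)-\frac{r(y^1)}n\Big)\Big)
\le\frac{CR^2}n+\frac Ck\Big(\rho+\frac{CR}n\Big).
\]
Since $R^2/n\le k^{-9}$, this gives $\rho\le C/k$. With~\eqref{eq:scoreconc}, we get $Q(|\pi^n(h)-\nu(h)|^2)\le C/k^2$, uniformly in $h\in\BL$. Lemma~\ref{lem:F} and~\eqref{eq:opt} now give
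\begin{equation}\label{eq:nuopt}
F(\nu)+\nu(\log G)\le V_n+C/k .
\end{equation}

\medskip\noindent\textbf{Step 4 (Cost of the returned policy).}
Let $\Delta=\hat\alpha^\theta-u$, so that $|\Delta|\le C$. Off $S$, the process $\hat\alpha^\theta$ is the projection of $u+v$ onto a ball that contains the unit ball around $u$. There we have $|\Delta|\le|v|$ and $|\Delta-v|\le|v|\mathbf 1_{\{|v|>1\}}\le|v|^2$. On $S$ we have $|\Delta-v|\le CR$. By~\eqref{eq:S} and~\eqref{eq:galerkin},
\begin{equation}\label{eq:Delta}
\|\Delta\|_\nu^2\le C/k,\qquad|\ip a\Delta|\le C/k\quad\text{for every regular }a .
\end{equation}

Let $\hat\nu$ be the law of the input under $\hat\alpha^\theta$, and let $A=\int|\Delta|^2\dd t\le C$. The Hellinger distance satisfies
\[
\mathsf h^2:=\int\big(\sqrt{\mathrm d\hat\nu}-\sqrt{\mathrm d\nu}\big)^2\le\KL(\nu\,|\,\hat\nu)=\tfrac12\nu(A)\le C/k .
\]
Hence $2\KL(\hat\nu\,|\,\nu)=\hat\nu(A)\le2\nu(A)+C\mathsf h^2\le C/k$.

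For $h\in\BL$, put $A'=\int\phi^{h,\nu}\cdot\Delta\dd t$, so that $A'^2\le CA$. Under $\hat\nu$, the process $B$ has drift $\Delta$, and so $\hat\nu(h)-\nu(h)=\hat\nu(A')$. By the Cauchy--Schwarz inequality and~\eqref{eq:Delta},
\[
|\hat\nu(h)-\nu(h)|\le|\nu(A')|+\mathsf h\sqrt{2\hat\nu(A'^2)+2\nu(A'^2)}\le C/k .
\]
We apply this to $(\log G)/C\in\BL$ and, through Lemma~\ref{lem:F}, to $F$. The control cost of $\hat\alpha^\theta$ equals $\KL(\hat\nu\,|\,\W)$, so
\[
J[\hat\alpha^\theta]=F(\hat\nu)+\KL(\hat\nu\,|\,\nu)+\hat\nu(\log G)\le F(\nu)+\nu(\log G)+C/k .
\]
Together with~\eqref{eq:nuopt}, this proves the theorem.
\end{proof}

\section{Convergence of the Finite Swarm}\label{app:swarm}

Let $\mathsf B=De^{nR^2}$. We write $O_*(x)$ for a quantity of norm at most $\mathsf B^cx$, with an absolute $c$, uniformly in $N$, in the iteration and in the policy parameters. For $k\ge k_0$, this notation absorbs the constants $C$ and fixed powers of $d$, $n$, $H$, $R$ and $3^k$.

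Put $\Lambda=\sum_{i\le n}\ell_\theta(y^i)$. A rollout has the law $e^\Lambda\W^{\otimes n}$, and its weight is $w=\exp(-\beta F(\pi^n)-(1-\delta)\Lambda)$.

\begin{lemma}\label{lem:mom}
For each fixed $p\ge1$ and $1\le j\le5$, we have $\E w^{\pm p}=O_*(1)$ and $\E|\nabla^j\Lambda|^p=O_*(1)$. Consequently $e^{\pm\Phi}=O_*(1)$ and $\nabla^j\Phi=O_*(1)$.
\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq:expmom}, independence and $|F|\le2L$. Let $\bar z_l$ be the largest norm of a basis process of $\mathcal P$ on $(t_l,t_{l+1}]$. Uniformly in $\theta$, each partial derivative of $\ell_\theta$ of order $j$ is at most $CR\sum_l(1+|\xi_{l+1}|)(1+\bar z_l)^j$. By the moment bound for Gaussian polynomials, its fixed moments under $\W$ are $O_*(1)$. The Cauchy--Schwarz inequality and~\eqref{eq:expmom} transfer this to the law of the rollout.

The same envelope, together with $|\ell_\theta|\le2R\sum_l|\xi_l|+2R^2$, justifies differentiation under the integral here and below. Each derivative of $e^\Phi$ is the expectation of $w$ times a polynomial in the derivatives of $\delta\Lambda$. Finally, $e^\Phi=\E w$ and $e^{-\Phi}\le\E w^{-1}$.
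\end{proof}

For given positions $\Theta^1,\dots,\Theta^N$, let $P^a=\E p^a$ and $P^{ab}=\E[p^ap^b]$, where the expectation is over the rollouts. We write $\nabla_a$ for the gradient in $\Theta^a$.

\begin{lemma}\label{lem:weights}
The partial derivatives of $P^a$ and $P^{ab}$ of order at most two are $O_*(1)$. At $\Theta^1=\dots=\Theta^N=\theta$,
\[
P^{11}=O_*(N^{-2}),\qquad N\nabla_1P^1=\nabla\Phi(\theta)+O_*(1/N).
\]
\end{lemma}
\begin{proof}
Differentiating the density of the rollouts in $\Theta^b$ produces the factor $\nabla\Lambda^b$. For fixed paths,
\[
\nabla_bp^a=-(1-\delta)p^a(\mathbf 1_{a=b}-p^b)\nabla\Lambda^b .
\]
Since $0\le p^a\le1$, the first claim follows from Lemma~\ref{lem:mom}. The same formulas give
\[
\nabla_1P^1=\E\big[\big(\delta p^1+(1-\delta)(p^1)^2\big)\nabla\Lambda^1\big].
\]
At equal positions, write $Np^1=w^1/\bar w$, where $\bar w$ is the average weight, and let $\mathsf z=\E w=e^\Phi$. Jensen's inequality gives $\E\bar w^{-p}\le\E w^{-p}$. By H\"older's inequality, $\E(p^1)^2$ and $\E[(p^1)^2\nabla\Lambda^1]$ are then $O_*(N^{-2})$. Multiply the identity
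\[
\frac1{\bar w}=\frac1{\mathsf z}-\frac{\bar w-\mathsf z}{\mathsf z^2}+\frac{(\bar w-\mathsf z)^2}{\mathsf z^2\bar w}
\]
by $\delta w^1\nabla\Lambda^1$ and take expectations. The first term gives $\nabla\Phi$. The second is $O_*(1/N)$ by independence. The third is $O_*(1/N)$ because $\E(\bar w-\mathsf z)^4=O_*(N^{-2})$.
\end{proof}

We now separate the center of the swarm from its shape. Bars denote averages over the agents. Write $\Theta^a_s=\bar\Theta_s+\sigma\mathsf x^a_s$. The consensus point cancels from the recursion for $(\Theta^a-\bar\Theta,\Omega^a-\bar\Omega)$. That recursion is linear, with additive Gaussian noise and the matrix
\[
\begin{pmatrix}1-\lambda\gamma_1&\lambda\\-\lambda m&1-\lambda\gamma_2\end{pmatrix}.
\]
By the choice of $\lambda$, the determinant lies in $(0,1)$ and the characteristic polynomial is positive at $\pm1$. So both eigenvalues lie inside the unit disk. It follows that the $\mathsf x^a_s$ are independent $\mathcal N(0,v_sI_D)$ vectors minus their average, where $v_s$ is deterministic and $\min\{1,\lambda\}\le v_s\le C$. In particular,
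\begin{equation}\label{eq:cov}
\hat C_s:=\frac1{N-1}\sum_a\mathsf x^a_s(\mathsf x^a_s)^\top\qquad\text{satisfies}\qquad\E\|\hat C_s-v_sI\|_{\mathrm{op}}^2=O_*(1/N).
\end{equation}
The sum $\mathsf r_s=\sum_a|\mathsf x^a_s|$ has $L^3$ norm $O_*(N)$, and $|M_s-\bar\Theta_s|\le\sigma\mathsf r_s$. Averaging the momentum update and using $0<1-\lambda\gamma_2<1$ shows that $\bar\Omega_s$ has $L^2$ norm $O_*(\sigma N)$. Averaging both updates gives
\begin{equation}\label{eq:center}
\vartheta_{s+1}-\vartheta_s=a_1(M_s-\bar\Theta_s)+\sigma\sqrt{a_2/N}\,Z_s .
\end{equation}
Here $a_1=\lambda(\gamma_1+m/\gamma_2)$ and $a_2=\lambda(1+m/\gamma_2^2)$. The vector $Z_s$ is standard Gaussian and independent of the past and of $M_s$.

\begin{lemma}\label{lem:drift}
Let $U\in C^3(\R^D)$ satisfy $\nabla U=O_*(1)$, $\nabla^3U=O_*(N)$ and $\nabla^2U=A+O_*(1)$, where $A(\theta)\succeq0$. Then, with the functions on the right evaluated at $\vartheta_s$,
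\[
\sigma^{-2}\,\E\big[U(\vartheta_{s+1})-U(\vartheta_s)\big]\ge\E\Big[a_1\nabla U^\top\hat C_s\nabla\Phi+\frac{a_2}{2N}\operatorname{tr}A\Big]-O_*(1/N).
\]
\end{lemma}
\begin{proof}
Let $\E_s$ denote expectation given the swarm at iteration $s$, and drop the index $s$ elsewhere. We expand $P^a$ and $P^{ab}$ around the configuration in which every agent is at $\bar\Theta$. There, symmetry and $\sum_aP^a=1$ give $P^a=1/N$ and $\nabla_bP^a=-\nabla_1P^1/(N-1)$ for $b\ne a$. Since $M-\bar\Theta=\sigma\sum_ap^a\mathsf x^a$ and $\sum_a\mathsf x^a=0$, we obtain
\[
\begin{aligned}
\E_s[M-\bar\Theta]&=\sigma^2\hat C\,N\nabla_1P^1+O_*(\sigma^3\mathsf r^3),\\
\E_s|M-\bar\Theta|^2&=\sigma^2(P^{11}-P^{12})\sum_a|\mathsf x^a|^2+O_*(\sigma^3\mathsf r^3).
\end{aligned}
\]
By Lemmas~\ref{lem:mom} and~\ref{lem:weights}, $N\nabla_1P^1=\nabla\Phi(\vartheta)+O_*(1/N+|\bar\Omega|)$ and $P^{11}-P^{12}\le O_*(N^{-2})$.

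Let $\Delta$ be the increment in~\eqref{eq:center}, and recall that $\sigma=N^{-5}$. Then
\[
\E\big|\E_s\Delta-a_1\sigma^2\hat C\nabla\Phi\big|,\qquad\E|\Delta|^2,\qquad N\,\E|\Delta|^3
\]
are all $O_*(\sigma^2/N)$. The independent Gaussian term in~\eqref{eq:center} gives $\E_s[\Delta^\top A\Delta]\ge\sigma^2a_2\operatorname{tr}A/N$. Taylor's formula completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swarm}]
Let $\bar\E$ and $\bar{\mathbb P}$ include the uniform choice of $s$. Write $\mathsf g=\nabla\Phi$ and $\mathsf H=\nabla^2\Phi$. Note that $N^{3/4}\le\sigma^2s_*\le2N^{3/4}$. We apply Lemma~\ref{lem:drift} to three functions.

\medskip\noindent\textbf{Step 1 (Value).}
Take $U=-e^{\Phi(0)-\Phi}$ and $A=0$. Then $\nabla U^\top\hat C_s\mathsf g\ge0$. Since $\E|\vartheta_0|=O_*(\sigma)$, summation gives
\[
\E e^{\Phi(0)-\Phi(\vartheta_s)}\le1+O_*(N^{-1/4})\le2\qquad\text{for all }s\le s_*,
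\]
provided $c_0$ is large. So the first condition in~\eqref{eq:sosp} fails with probability at most $2e^{-k^2}$.

\medskip\noindent\textbf{Step 2 (Gradient).}
Take $U=\Phi$ and $A=0$. We have
\[
\mathsf g^\top\hat C_s\mathsf g\ge\tfrac12v_s|\mathsf g|^2-O_*\big(\|\hat C_s-v_sI\|_{\mathrm{op}}^2\big).
\]
Summing over $s$, and using~\eqref{eq:cov} and $\Phi=O_*(1)$, we get
\begin{equation}\label{eq:grad}
\bar\E|\mathsf g|^2=O_*(N^{-3/4}),\qquad\bar{\mathbb P}(|\mathsf g|>N^{-1/4})=O_*(N^{-1/4}).
\end{equation}

\medskip\noindent\textbf{Step 3 (Hessian).}
Let $\bar h=1+\sup_\theta\|\mathsf H\|_{\mathrm{op}}=O_*(1)$. Choose a smooth $\kappa:\R\to[0,1]$ that equals $1$ on $[1,\bar h]$, is supported in $[\frac12,\bar h+1]$, and has its first five derivatives bounded by absolute constants. Define
\[
\mathsf y=\kappa(\mathsf H)\mathsf g,\qquad U=(N^{-1}+|\mathsf y|^2)^{1/2}.
\]
Thus $\mathsf y$ is the part of the gradient that lies in the unstable directions. We can write $\kappa(\mathsf H)=\int\hat\kappa(t)e^{it\mathsf H}\dd t$, where $\int(1+|t|)^3|\hat\kappa|\dd t=O_*(1)$. On symmetric matrices, the $j$-th derivative of $\mathsf H\mapsto e^{it\mathsf H}$ has norm at most $|t|^j$. So $\mathsf y$ and its first three derivatives are $O_*(1)$, and
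\[
D\mathsf y=\kappa(\mathsf H)\mathsf H+O_*(|\mathsf g|).
\]
The function $U$ therefore satisfies the hypotheses of Lemma~\ref{lem:drift}, with
\[
A=D\mathsf y^\top\,\frac{I-\mathsf y\mathsf y^\top/U^2}U\,D\mathsf y,\qquad\operatorname{tr}A\ge\frac{\|D\mathsf y\|_{\mathrm{op}}^2}{NU^3}.
\]
Moreover, $\nabla U\cdot\mathsf g=\mathsf y^\top\mathsf H\mathsf y/U+O_*(|\mathsf g|^2)$, and $\mathsf y^\top\mathsf H\mathsf y\ge|\mathsf y|^2/2$ by the support of $\kappa$. Replacing $\hat C_s$ by $v_sI$ in the lemma costs $O_*(\|\hat C_s-v_sI\|_{\mathrm{op}}^2+|\mathsf g|^2)$. We sum over $s$ and use~\eqref{eq:cov}, \eqref{eq:grad} and $U=O_*(1)$. This gives
\begin{equation}\label{eq:escape}
\bar\E\Big[\frac{|\mathsf y|^2}U+\frac{\|D\mathsf y\|_{\mathrm{op}}^2}{N^2U^3}\Big]=O_*(N^{-3/4}).
\end{equation}

Consider the event that $|\mathsf g|\le N^{-1/4}$ and $\mathsf H$ has an eigenvalue above $1$. On this event $\|D\mathsf y\|_{\mathrm{op}}\ge1/2$, provided $c_0$ is large. If $|\mathsf y|^2\ge1/N$, the first term in~\eqref{eq:escape} is at least $(2N)^{-1/2}$. Otherwise the second term is at least $N^{-1/2}/12$. So the event has probability $O_*(N^{-1/4})$.

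The exponents hidden in $O_*$ do not depend on $c_0$. For a large absolute $c_0$, both $N^{-1/4}$ and the sum of the probabilities in Steps 2 and 3 are at most $e^{-k^2}$. This proves the theorem.
\end{proof}

\section{Global Convergence}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We always have $J[\hat\alpha]\le2L+R_0^2/2$ and $V_n\ge-2L$. Theorems~\ref{thm:land} and~\ref{thm:swarm} therefore give
\[
V\le\E J[\hat\alpha]\le V_n+C/k .
\]
By~\eqref{eq:chaos}, the right side is at most $V+C/k$. The same inequality, with $n'$ in place of $n$, shows that $V\le V_{n'}+C/k$ for every $n'\ge k^{15}$. Using~\eqref{eq:chaos} again,
\[
\E J_{n'}[\hat\alpha]\le\E J[\hat\alpha]+K/\sqrt{n'}\le V_{n'}+C/k .
\]
For the complexity bound, take $k=\max\{k_0,\lceil C/\eps\rceil\}$, $n=k^{15}$, and the smallest $N$ allowed by~\eqref{eq:swarmpar}. Then $nR^2=k^{21}$ and $D\le(2dk^4)^{k+1}$. The number of rollouts is $Ns_*\le N^{12}\le\exp(ck^{21})d^{ck}$. Each agent needs a number of arithmetic operations per iteration that is polynomial in $n$, $k$ and $D$.
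\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Draw $\mathbf e$ uniformly from the sphere. We claim that every fixed law $\rho$ on $\R^d$ with second moment at most $\bar R^2$ satisfies
\begin{equation}\label{eq:sphere}
\mathbb P\Big(\int|\mathbf e\cdot x|\dd\rho\ge\tfrac14\Big)\le\sqrt2\,e^{-d/(64\bar R^2)}.
\end{equation}
To see this, diagonalize the second moment matrix of $\rho$. By convexity,
\[
\E\exp\Big(\frac d{4\bar R^2}\int(\mathbf e\cdot x)^2\dd\rho\Big)\le\E e^{d\mathbf e_1^2/4}\le\sqrt2 .
\]
The last step holds because the even moments of $\sqrt d\,\mathbf e_1$ are at most those of a standard Gaussian. The Cauchy--Schwarz and Markov inequalities give~\eqref{eq:sphere}.

Run the algorithm on the problem $g=0$, so that the whole run is independent of $\mathbf e$. With the same randomness, the run on~\eqref{eq:hidden} is identical until the first query whose answer differs.

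For an exact query, apply~\eqref{eq:sphere} to the law of $\int_0^1\alpha\dd t$. Outside the event in~\eqref{eq:sphere}, we have $\mu_1(\psi)<1/4$, because $\E\psi(W_1)=0$. Then $\mu_1(\psi)<1/2$ for every control in the revealed ball, and the answer does not change.

For a population query, condition on the simulation and apply~\eqref{eq:sphere} to the empirical law of the vectors $\int_0^1\alpha^i\dd t$. By Hoeffding's inequality, the average of the $\psi(W^i_1)$ exceeds $1/4$ with probability at most $e^{-n/32}$. Outside these two events the terminal cost is zero, and the answer does not change.

Finally, an output with $J\le V+1<0$ must have $\E\int|\alpha|^2\dd t\le30\le\bar R^2$ and $\mu_1(\psi)>1/2$. For the output of the run on $g=0$, the probability of this is again bounded by~\eqref{eq:sphere}. A union bound proves the estimate on average over $\mathbf e$, and hence for some $\mathbf e$.
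\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Fix $k$ and suppose that such an algorithm exists with $T\le d^{k-2}$ for arbitrarily large $d$. All limits are taken along these $d$. Let $\gamma$ be the standard Gaussian measure on $\R^d$. We write $J_g$ and $V_g$ for the cost and the value with terminal cost $g$. The Bou\'e--Dupuis formula gives $V_g=-\log\gamma(e^{-g})$.

\medskip\noindent\textbf{Step 1 (A random terminal cost).}
Let $s=\lfloor d/k\rfloor$, and let $x^1,\dots,x^k\in\R^s$ be disjoint blocks of coordinates of $x$. Let $\Gamma\in(\R^s)^{\otimes k}$ have independent standard Gaussian entries. With $\kappa(t)=\min\{1,(2-t)_+\}$, define
\[
\begin{aligned}
p_\Gamma(x)&=s^{-k/2}\langle\Gamma,x^1\otimes\dots\otimes x^k\rangle,\\
g_\Gamma(x)&=\frac{\sin p_\Gamma(x)}{\sqrt k}\;\kappa\Big(\frac{|\nabla p_\Gamma(x)|}{2\sqrt k}\Big)\,\kappa\Big(\frac{|x|}{2\sqrt d}\Big).
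\end{aligned}
\]
A union bound over $\frac1{2k}$-nets of the $k$ unit spheres shows that, with probability tending to one, $\Gamma$ has norm at most $C_k\sqrt s$ as a multilinear form. On this event, $\|\nabla^2p_\Gamma(x)\|_{\mathrm{op}}\le C_ks^{-1/2}\le1$ for $|x|\le4\sqrt d$. Then $g_\Gamma$ is $5$-Lipschitz.

Let $x,x'\sim\gamma$ be independent of each other and of $\Gamma$. Given $x$ and $x'$, the pair $(p_\Gamma(x),p_\Gamma(x'))$ is Gaussian, with a covariance matrix that tends to the identity in probability. Given $x$, the gradient of $p_\Gamma$ in block $j$ is Gaussian with covariance $s^{-1}\prod_{i\ne j}(|x^i|^2/s)\,I_s$. Hence $|\nabla p_\Gamma(x)|^2\to k$ in probability, and both cutoffs equal $1$ with probability tending to one. Computing the first two moments of $\gamma(e^{-g_\Gamma})$ now shows that, in probability,
\[
\gamma(e^{-g_\Gamma})\to\E\cosh\frac{\sin Z}{\sqrt k}\ge1+\frac{1-e^{-2}}{4k}\ge e^{1/(6k)},\qquad Z\sim\mathcal N(0,1).
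\]

\medskip\noindent\textbf{Step 2 (An indistinguishable cost).}
The value $g_\Gamma(x)$ is determined by $p_\Gamma(x)$ and $\nabla p_\Gamma(x)$, which are $d+1$ linear functionals of $\Gamma$. Reveal these at each query, and let $\Pi$ be the orthogonal projection onto the span of all the revealed functionals. Orthonormalize them in the order in which they appear. Each new functional then gives a fresh standard Gaussian, so $\E|\Pi\Gamma|^2\le T(d+1)$. Given the revealed values and the algorithm's own randomness, $(I-\Pi)\Gamma$ is standard Gaussian on the orthogonal complement.

Put $\Gamma'=2\Pi\Gamma-\Gamma$. Jointly with the algorithm's randomness, $\Gamma'$ has the same law as $\Gamma$. It produces the same answers, and hence the same output $\alpha$. Moreover,
\[
\E\,\gamma\big((p_\Gamma+p_{\Gamma'})^2\big)=4s^{-k}\,\E|\Pi\Gamma|^2\le4s^{-k}T(d+1)\to0 .
\]
The sine is odd, so $\bar g=(g_\Gamma+g_{\Gamma'})/2$ satisfies $\E\gamma(|\bar g|)\to0$. Since $|\bar g|\le1$, it follows that $V_{\bar g}\to0$ in probability.

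\medskip\noindent\textbf{Step 3 (Contradiction).}
The cost is affine in $g$, so
\[
\big(J_{g_\Gamma}[\alpha]-V_{g_\Gamma}\big)+\big(J_{g_{\Gamma'}}[\alpha]-V_{g_{\Gamma'}}\big)\ge2V_{\bar g}-V_{g_\Gamma}-V_{g_{\Gamma'}} .
\]
The right side is bounded and converges in probability to a constant that is at least $1/(3k)$. Restrict to the event that both costs are $5$-Lipschitz, whose probability tends to one. Both terms on the left are nonnegative, so by hypothesis the expectation of the left side on this event is at most $2/(7k)$. Since $2/(7k)<1/(3k)$, this is a contradiction.
\end{proof}

\end{document}
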